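# Inexact Orthogonal Iteration Without an Eigengap: Analysis, Acceleration, and the Hardt–Price Conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal iteration is a standard tool for principal subspace analysis. In distributed, streaming and private computation, its matrix products are available only with errors, and the usual guarantees then deteriorate as the gap between two consecutive eigenvalues closes. In 2014, Hardt and Price made two conjectures that would remove this dependence. This paper settles both, and its contributions are threefold. First, the gap-free conjecture is proved. With $2r$ columns, errors of norm $\epsilon$, and errors of norm $\epsilon\sqrt{d/r}$ along the principal subspace, the spectral residual is at most $\sigma_{r+1}+O(\epsilon)$ after $O((1+\sigma_{r+1}/\epsilon)\log(d/r))$ iterations. With momentum, $O(\sqrt{1+\sigma_{r+1}/\epsilon}\,\log(d/r))$ iterations suffice under the same errors. Second, the conjecture on non-consecutive gaps is disproved, and a corrected form is proved with and without momentum. Third, running too long is shown to increase the residual, at a rate that we determine up to constants for the plain iteration.

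## I. Introduction

Principal subspace analysis (PSA) reduces the dimension of data by projecting it onto the leading eigenvectors of a symmetric matrix $M\in\mathbb R^{d\times d}$. Orthogonal iteration (OI) finds these eigenvectors by repeatedly multiplying a thin matrix by $M$ and orthonormalizing the result. In many applications the product is inexact. It may be assembled by a few rounds of consensus in a network, estimated from a batch of samples, or perturbed for privacy.

Two things should be known about such a computation: how large the errors may be, and how many iterations are needed. Exact OI produces a good low-rank approximation however closely the eigenvalues are spaced. This paper asks how much of that guarantee survives when the errors are arbitrary and may depend on the iterates.

### A. Relationship to Prior Work

One motivation is the analysis of distributed OI by Gang, Xiang and Bajwa [1], which builds on [2], [3]. Each node in their sample-wise algorithm runs OI with an error that depends on the current iterates. Their key idea is to compare the inexact run with the exact recursion over a finite horizon, and then to invoke the behavior of exact OI. The comparison uses no eigengap, which makes it a natural tool for gap-free questions. However, it loses a factor at every QR factorization, so the errors must be exponentially small in the number of iterations.

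Hardt and Price [4] studied the same inexact iteration as the *noisy power method*. They showed that a principal angle decreases at each step when the errors are small relative to $\sigma_r-\sigma_{r+1}$, where $\sigma_j$ is the $j$th singular value of $M$. They posed two conjectures that avoid this gap, recalled in Section II. For exact products, gap-free bounds and bounds with non-consecutive gaps are known [5]–[7].

The closest earlier work is by Balcan, Du, Wang and Yu [8], who proved weaker forms of both conjectures. To reach a residual of $(1+\xi)\sigma_{r+1}$, they need errors of order $\xi^2\sigma_{r+1}$, whereas the conjecture allows $\xi\sigma_{r+1}$. For a non-consecutive gap $\sigma_r-\sigma_{q+1}$, they constrain the errors along the top $q$ eigenvectors, with an additional factor of the target accuracy. That accuracy must also be small in terms of $\sigma_q/\sigma_r$ and $\log d$.

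Momentum for the power method is analyzed in [9]. Inexact versions with non-consecutive gaps are studied in [10] under error conditions of a different form, and [11] obtains milder conditions in terms of the consecutive gap. Recent gap-free results for Oja's algorithm [12] concern stochastic streams. To the best of our knowledge, none of these works settles either conjecture.

### B. Our Contributions

The contributions of this paper are:

1. A proof of the gap-free conjecture, and an accelerated version with the same error tolerance (Theorem 1 and Corollary 1).
2. A counterexample to the other conjecture (Theorem 3), and a corrected statement that removes the additional factor and the accuracy restriction of [8] and also admits acceleration (Theorem 2).
3. A construction showing that the growth of our residual bound with the number of iterations is unavoidable (Theorem 4).

Parts of our analysis resemble the finite-horizon comparison of [1], but concern a different object. We take a direction that the final iterate misses and propagate it backward through the run. The resulting sequence is an inexact power iteration on a single vector, and no QR factor appears in it. Its distance from the exact recursion can therefore be controlled without an exponential loss.

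Two classical ideas enter the proofs. The almost monotone quotient in Appendix B is a discrete relative of the logarithmic convexity method of Agmon and Nirenberg [13]. The forward and backward splitting in Appendix C is the usual device of shadowing theory [14].

### C. Notation and Organization

We write $\|\cdot\|$ for the Euclidean and operator norms. The orthonormal eigenvectors $u_1,\dots,u_d$ of $M$ are ordered so that the absolute eigenvalues satisfy $\sigma_1\ge\dots\ge\sigma_d$, and $U_j:=[u_1,\dots,u_j]$. The matrix $M$ may be indefinite.

Section II formulates the problem, and Section III describes the algorithm and the backward sequence. Section IV gives the guarantees, Section V the counterexamples, and Section VI concludes. The proofs of the guarantees are in the appendices.

## II. Problem Formulation

Let $Q_0\in\mathbb R^{d\times p}$ have orthonormal columns. Inexact OI computes the QR factorizations
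$$Q_tR_t=MQ_{t-1}+E_t,\qquad t=1,\dots,T. \tag{1}$$
The errors $E_t$ may depend on $M$ and on all earlier iterates. Only their sizes are constrained. We measure the output by its residual $\|(I-Q_TQ_T^{\mathsf T})M\|$ or by its subspace error $\|(I-Q_TQ_T^{\mathsf T})U_r\|$.

In our notation, the conjectures of [4] are as follows. In both, $Q_0$ is uniformly random and the conclusion is to hold with high probability.

**Conjecture A (no gap).** Let $p=2r$. If $\|E_t\|\le\epsilon$ and $\|U_r^{\mathsf T}E_t\|\le\epsilon\sqrt{r/d}$ for all $t$, then after $T=O((\sigma_{r+1}/\epsilon)\log d)$ iterations the residual is at most $\sigma_{r+1}+O(\epsilon)$.

**Conjecture B (non-consecutive gap).** Let $p>r$ and $\Delta=\sigma_r-\sigma_{p+1}$. If $100\|E_t\|\le\epsilon\Delta$ and $100\|U_r^{\mathsf T}E_t\|\le\Delta(\sqrt p-\sqrt{r-1})/\sqrt d$ for all $t$, then after $T=O((\sigma_r/\Delta)\log(d/\epsilon))$ iterations the subspace error is at most $\epsilon$.

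The iteration count in Conjecture A tends to zero with $\sigma_{r+1}/\epsilon$, so we read it for $\epsilon\le\sigma_{r+1}$. Our results cover every $\epsilon>0$.

We analyze a run under the following deterministic conditions, where $1\le q\le p$, $q<d$ and $0<\kappa\le1$:
$$\|E_t\|\le\delta,\qquad \|U_q^{\mathsf T}E_t\|\le\nu,\qquad \|Q_0^{\mathsf T}U_qx\|\ge\kappa\|x\|\ \text{ for all }x\in\mathbb R^q. \tag{2}$$

## III. The Algorithm and Its Adjoint

### A. Inexact OI with Momentum

Algorithm 1 adds the momentum term of [9] to (1). The choice $\beta=0$ gives (1) itself.

> **Algorithm 1: Inexact orthogonal iteration with momentum**
>
> **Input:** $Q_0$, momentum $\beta\ge0$, number of iterations $T$.
>
> **For** $t=1,\dots,T$:
> 1. $V_t\leftarrow MQ_{t-1}+E_t$.
> 2. If $\beta>0$ and $t\ge2$, set $V_t\leftarrow V_t-\beta Q_{t-2}R_{t-1}^{-1}$.
> 3. $Q_t,R_t\leftarrow$ QR factorization of $V_t$.
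>
> **Return:** $Q_T$.

Put $Z_{-1}=0$, $Z_0=Q_0$ and $Z_t=Q_tR_t\cdots R_1$. Multiplying the update on the right by $R_{t-1}\cdots R_1=Q_{t-1}^{\mathsf T}Z_{t-1}$ gives
$$Z_t=(M+E_tQ_{t-1}^{\mathsf T})Z_{t-1}-\beta Z_{t-2},\qquad \operatorname{range}Z_t\subseteq\operatorname{range}Q_t. \tag{3}$$
The analysis uses only (3). If $\beta>0$ and some $R_t$ is singular, we take (3) as the definition of the method, with $Q_t$ an orthonormal factor of $Z_t$.

### B. The Adjoint Sequence

The residual is the maximum of $\|Mw\|$ over unit vectors $w$ with $Q_T^{\mathsf T}w=0$. The subspace error is the maximum of $\|U_r^{\mathsf T}w\|$ over the same vectors. (Both vanish if $p=d$.)

Fix such a $w$. Define $y_{-1}=0$, $y_0=w$, and for $0\le j<T$,
$$y_{j+1}=My_j-\beta y_{j-1}+e_j,\qquad e_j:=Q_{T-j-1}E_{T-j}^{\mathsf T}y_j. \tag{4}$$
This sequence is constructed after the run is complete, so it does not matter how the errors were chosen. We write
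$$n_j:=\|y_j\|,\qquad b_j:=\|(I-U_qU_q^{\mathsf T})y_j\|.$$

Define polynomials by $P_{-1}=0$, $P_0=1$ and $P_{j+1}(x)=xP_j(x)-\beta P_{j-1}(x)$. By linearity,
$$y_j=P_j(M)w+\sum_{i=0}^{j-1}P_{j-1-i}(M)e_i. \tag{5}$$
The first term is the exact recursion started at $w$, and the sum is the deviation from it.

## IV. Convergence Analysis and Discussion

The initialization is handled by the following known bounds.

**Proposition 1** ([5, Prop. A.3], [15]). *Let $G$ have independent standard Gaussian entries. If $G$ is $q\times p$ with $q\le p$, then for $\tau\ge1$ its smallest singular value is at least $(p-q+1)/(e\tau\sqrt p)$ with probability at least $1-\tau^{-(p-q+1)}$. If $G$ is $d\times p$, then for $a\ge0$, $\|G\|\le\sqrt d+\sqrt p+a$ with probability at least $1-e^{-a^2/2}$.*

For $q=1$, the first statement follows from the Chernoff bound for a chi-squared variable. A uniformly random $Q_0$ can be written as $G(G^{\mathsf T}G)^{-1/2}$ with $G$ of size $d\times p$. Taking $a=\sqrt d$, the last condition in (2) therefore holds with
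$$\kappa=\frac{p-q+1}{9\tau\sqrt{pd}}\ \ge\ \frac{\sqrt p-\sqrt{q-1}}{9\tau\sqrt d}, \tag{6}$$
with probability at least $1-\tau^{-(p-q+1)}-e^{-d/2}$.

For a parameter $\gamma>0$, define
$$\bar\sigma:=\max\{\sigma_{q+1},2\sqrt\beta\},\quad s:=\bar\sigma+\gamma,\quad \mu:=\bar\sigma+2\gamma,\quad W:=\sqrt{\mu^2-4\beta}. \tag{7}$$
Note that $W\ge2\gamma$. Both main theorems rest on the next lemma.

**Lemma 1.** *Assume (2) and $\delta\le\gamma$. Then:*

- *(i) $b_T\ge\kappa n_T$;*
- *(ii) $\|e_j\|\le\min\{\delta n_j,\ \nu n_j+\delta b_j\}$ for $0\le j<T$;*
- *(iii) $b_j\le P_j(s)+\nu\sum_{i<j}P_{j-1-i}(s)\,n_i$ for $0\le j\le T$.*

The proof is in Appendix A. Part (iii) says that an adjoint sequence that grows quickly must align with the range of $U_q$. Part (i) forbids such alignment at the end. It remains to show that a large value of $\|Mw\|$ forces sustained growth.

**Theorem 1.** *Assume (2), and let $\gamma>0$ satisfy $\gamma\ge\max\{\delta,2\nu/\kappa\}$. For every $T\ge(2W/\gamma)\ln(4/\kappa)$, the output of Algorithm 1 satisfies*
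$$\|(I-Q_TQ_T^{\mathsf T})M\|\le\bar\sigma+2\gamma+5\delta+\frac{4T\nu^2}{W}. \tag{8}$$

The proof is in Appendix B. The bound involves neither an eigengap nor $\sigma_1$. Only the last term grows with $T$, and it is quadratic in the error along $U_q$. This is what yields Conjecture A.

**Corollary 1.** *Let $p=2r\le d$, $\tau\ge1$ and $\epsilon>0$, and let $Q_0$ be uniformly random. Set $q=r$, $\gamma=26\tau\epsilon$ and*
$$T=\Big\lceil \frac{2W}{\gamma}\ln\big(52\tau\sqrt{d/r}\big)\Big\rceil .$$
*Suppose that $\beta=0$ or $|2\sqrt\beta-\sigma_{r+1}|\le\epsilon$. With probability at least $1-\tau^{-(r+1)}-e^{-d/2}$, every run with $\|E_t\|\le\epsilon$ and $\|U_r^{\mathsf T}E_t\|\le\epsilon\sqrt{r/d}$ satisfies*
$$\|(I-Q_TQ_T^{\mathsf T})M\|\le\sigma_{r+1}+60\tau\epsilon.$$
*The number of iterations is*

- *$O\big((1+\sigma_{r+1}/\epsilon)\log(\tau d/r)\big)$ if $\beta=0$;*
- *$O\big(\sqrt{1+\sigma_{r+1}/\epsilon}\,\log(\tau d/r)\big)$ if $|2\sqrt\beta-\sigma_{r+1}|\le\epsilon$.*

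*Proof.* By (6) we may take $\kappa=\sqrt{r/d}/(13\tau)\le1/18$. With $\delta=\epsilon$ and $\nu=\epsilon\sqrt{r/d}=\kappa\gamma/2$, Theorem 1 applies. Since $T\le(3W/\gamma)\ln(4/\kappa)$,
$$4T\nu^2/W\le3\gamma\kappa^2\ln(4/\kappa)\le2\tau\epsilon.$$
Also $\bar\sigma\le\sigma_{r+1}+\epsilon$, so (8) is at most $\sigma_{r+1}+(1+52\tau+5+2\tau)\epsilon$.

If $\beta=0$, then $W=\sigma_{r+1}+2\gamma$. In the other case, $\mu-2\sqrt\beta\le3\gamma$, so $W^2\le6\gamma\mu$. These give the two iteration counts. ∎

We next turn to the subspace error.

**Theorem 2.** *Let $r\le q$, $0<\epsilon\le1$ and $\Delta:=\sigma_r-\bar\sigma>0$. Suppose that the last condition in (2) holds and that, for all $t$,*
$$100\|E_t\|\le\epsilon\Delta,\qquad 100\|U_q^{\mathsf T}E_t\|\le\kappa\Delta.$$
*Take $\gamma=\Delta/3$ in (7), and let*
$$T=\Big\lceil\frac{9W}{\Delta}\ln\frac{16}{\min\{\epsilon,\kappa\}}\Big\rceil.$$
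*Then $\|(I-Q_TQ_T^{\mathsf T})U_r\|\le\epsilon$.*

The proof is in Appendix C. For $\beta=0$, we have $\Delta=\sigma_r-\sigma_{q+1}$ and $W/\Delta\le\sigma_r/\Delta$. For $\beta=\sigma_{q+1}^2/4$, the gap is the same and $W/\Delta\le\sqrt{4\sigma_r/(3\Delta)}$.

Together with (6), this is the corrected form of Conjecture B. The correction is that the second error condition refers to $q$ in place of $r$. Theorem 3 shows that a condition on $U_r^{\mathsf T}E_t$ cannot replace it.

### A. Iteration Complexity and Error Tolerance

Each iteration uses one inexact block product and $O(dp^2)$ further operations. Table I lists sufficient conditions for a residual of $(1+\xi)\sigma$, where $\sigma=\sigma_{r+1}>0$, $0<\xi\le1$ and $p=2r$. Constants are omitted and $\tau$ is fixed.

**Table I. Gap-free guarantees for inexact OI**

| Result | $\lVert E_t\rVert$ | $\lVert U_r^{\mathsf T}E_t\rVert$ | Iterations |
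|---|---|---|---|
| Balcan et al. [8] | $\xi^2\sigma$ | $\xi^2\sigma\sqrt{r/d}$ | $\xi^{-1}\log(d/\xi)$ |
| Conjectured in [4] | $\xi\sigma$ | $\xi\sigma\sqrt{r/d}$ | $\xi^{-1}\log d$ |
| Corollary 1, $\beta=0$ | $\xi\sigma$ | $\xi\sigma\sqrt{r/d}$ | $\xi^{-1}\log(d/r)$ |
| Corollary 1, momentum | $\xi\sigma$ | $\xi\sigma\sqrt{r/d}$ | $\xi^{-1/2}\log(d/r)$ |

The last row requires an estimate of $\sigma_{r+1}$ to set $\beta$.

*Remark 1.* Corollary 1 gives an explicit stopping time within the conjectured budget. One may also ask what happens if (1) is run for the entire budget, of order $(\sigma_{r+1}/\epsilon)\log d$. The last term of (8) is then $O(\epsilon(r/d)\log d)$, so the conclusion persists whenever $r=O(d/\log d)$. Theorem 4 shows that it can fail when $r$ is proportional to $d$.

## V. Counterexamples

Both constructions concern the plain iteration (1). In each, $\|E_t\|<\sigma_d$, so $MQ_{t-1}+E_t$ has full column rank and the same range as $Q_t$.

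### A. Conjecture B Is False

**Theorem 3.** *Let $1\le r<p<d$ and $0<\eta\le1/4$. There is a positive definite $M$ with $\sigma_r>\sigma_{r+1}$ and $\sigma_r-\sigma_{p+1}=1/2$ for which the following holds. With probability at least $1-101p/(\eta^2d)$ over a uniformly random $Q_0$, there are errors such that, for every $t\ge1$,*
$$\|E_t\|\le\eta,\qquad U_r^{\mathsf T}E_t=0,\qquad \|(I-Q_tQ_t^{\mathsf T})U_r\|>0.99.$$

*Proof.* Give $M$ the eigenvalue $1$ on $u_1,\dots,u_r$, the eigenvalue $1-\eta$ on $u_{r+1}$, and the eigenvalue $1/2$ elsewhere. Put
$$v=10u_r-u_{r+1},\qquad E_t=u_{r+1}v^{\mathsf T}MQ_{t-1}.$$
Then $U_r^{\mathsf T}E_t=0$. Since $v^{\mathsf T}u_{r+1}=-1$, we also have $v^{\mathsf T}(MQ_{t-1}+E_t)=0$.

The mean of $\|E_1\|^2=\|Q_0^{\mathsf T}Mv\|^2$ is at most $101p/d$. By Markov's inequality, $\|E_1\|\le\eta$ with the stated probability, and then $Q_1^{\mathsf T}v=0$.

Suppose $Q_{t-1}^{\mathsf T}v=0$. Since $Mv=v+\eta u_{r+1}$, we get $\|E_t\|\le\eta$, and hence $Q_t^{\mathsf T}v=0$. The subspace error is therefore at least $\|U_r^{\mathsf T}v\|/\|v\|=10/\sqrt{101}$ for all $t\ge1$. ∎

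Taking $\epsilon=1/2$, $\eta=1/400$ and $d/p\to\infty$ refutes Conjecture B. Changing its constants, tightening its bound on $U_r^{\mathsf T}E_t$, or allowing more iterations does not help.

### B. Additional Iterations Can Increase the Residual

**Theorem 4.** *Let $d>p+q$ and $0<\nu\le1/2$. There is a positive definite $M$ with $\sigma_{q+1}=1$ such that, for every $Q_0$, some errors with $\|E_t\|\le\nu$ give*
$$\|(I-Q_TQ_T^{\mathsf T})M\|\ge1+\min\Big\{1,\ \frac{q\nu}2,\ \frac\nu2\Big\lfloor\frac{T\nu}7\Big\rfloor\Big\}\qquad\text{for all }T.$$

*Proof.* Put $\lambda_j=\min\{2,1+j\nu/2\}$ for $0\le j\le q$. Give $M$ the eigenvalues $\lambda_1,\dots,\lambda_q$ on orthonormal vectors $f_1,\dots,f_q$, and the eigenvalue $\lambda_0=1$ on their orthogonal complement. That complement has dimension greater than $p$, so it contains a unit vector $f_0$ with $Q_0^{\mathsf T}f_0=0$.

We move this missed direction up the spectrum. Let $N=\lceil2\pi/\nu\rceil\le7/\nu$. For $0\le j<q$ and $0\le i\le N$, define
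$$w_{jN+i}=\cos\frac{\pi i}{2N}\,f_j+\sin\frac{\pi i}{2N}\,f_{j+1},$$
and let $w_t=f_q$ for $t>qN$. Choose $E_t=-w_tw_t^{\mathsf T}MQ_{t-1}$, so that $w_t^{\mathsf T}(MQ_{t-1}+E_t)=0$.

Suppose $Q_{t-1}^{\mathsf T}w_{t-1}=0$. If $t=jN+i$ with $j<q$ and $1\le i\le N$, then
$$\|E_t\|=\|Q_{t-1}^{\mathsf T}(Mw_t-\lambda_jw_{t-1})\|\le\|(M-\lambda_jI)w_t\|+\lambda_j\|w_t-w_{t-1}\|\le\frac\nu2+\frac\pi N\le\nu.$$
If $t>qN$, then $E_t=0$. By induction, $Q_t^{\mathsf T}w_t=0$ for all $t$. The residual is thus at least $\|Mw_T\|\ge\lambda_j$ with $j=\min\{q,\lfloor T/N\rfloor\}$. ∎

So the residual can grow by order $\nu^2$ per iteration, as the last term of (8) allows.

In particular, take $d=4r$, $p=2r$, $q=r$, $\epsilon=1/\ln d$ and $\nu=\epsilon/2$. These errors satisfy the conditions of Conjecture A. For any fixed $c>0$ and $T\ge c\epsilon^{-1}\ln d$, the residual is $1+\Omega(\epsilon\log d)$ as $d\to\infty$. In this regime it is necessary to stop early, as Corollary 1 does.

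## VI. Conclusion

This paper settled the two conjectures of Hardt and Price on inexact orthogonal iteration. The gap-free conjecture holds with an explicit stopping time, and momentum accelerates it without reducing the tolerated errors. The non-consecutive gap conjecture is false, but it holds once the stricter error condition also covers the intermediate eigenvectors.

Our analysis takes the QR factorizations to be exact, and the accelerated results assume an estimate of one singular value. Choosing the momentum and the stopping time from the iterates alone remains open.

## Appendix A: Polynomial Estimates and Proof of Lemma 1

For $x>2\sqrt\beta$, let
$$\omega(x)=\sqrt{x^2-4\beta},\qquad z(x)=\frac{x+\omega(x)}2,\qquad \phi(x)=\frac{\beta}{z(x)^2}\in[0,1).$$
Then $z+\beta/z=x$ and $z-\beta/z=\omega$. Solving the recurrence gives
$$P_j(x)=z^j\sum_{i=0}^j\phi^i=\frac{z^{j+1}(1-\phi^{j+1})}{\omega}. \tag{9}$$
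Also $P_j(-x)=(-1)^jP_j(x)$ for all real $x$.

**Lemma 2.**

- *(a) If $a\ge2\sqrt\beta$ and $|x|\le a$, then $|P_j(x)|\le P_j(a)$.*
- *(b) For $x>2\sqrt\beta$, the ratio $P_{j+1}(x)/P_j(x)$ is increasing in $x$ and is at least $z(x)$.*
- *(c) For $x>2\sqrt\beta$, we have $P_j\le z^{j+1}/\omega$ and $P_iP_j\le P_{i+j+1}/\omega$. Moreover, $P_j/z^j$ is nonincreasing in $x$.*
- *(d) If $2\sqrt\beta<a<a'$, then*
$$\sum_{j\ge0}\frac{P_j(a)}{z(a')^{j+1}}=\frac1{a'-a},\qquad \frac{P_j(a)}{P_j(a')}\le\operatorname{sech}\frac{j(a'-a)}{2\omega(a')}.$$

*Proof.* (a) For $\beta=0$, $P_j(x)=x^j$. For $\beta>0$,
$$P_j(2\sqrt\beta\cos\psi)=\beta^{j/2}\,\frac{\sin((j+1)\psi)}{\sin\psi}.$$
So on $[-2\sqrt\beta,2\sqrt\beta]$, the function $|P_j|$ is largest at the endpoints. All $j$ roots lie in this interval, so $P_j$ is nondecreasing to its right. Parity completes the proof.

(b) The lower bound follows from (9). Monotonicity follows by induction from $P_1/P_0=x$ and $P_{j+1}/P_j=x-\beta P_{j-1}/P_j$.

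(c) All three statements follow from (9), since $\phi\in[0,1)$ is nonincreasing in $x$.

(d) The recurrence gives $\sum_jP_j(a)\zeta^j=(1-a\zeta+\beta\zeta^2)^{-1}$ for $0<\zeta<1/z(a)$. Taking $\zeta=1/z(a')$ proves the identity.

For the inequality, let $h=\ln(z(a')/z(a))$. Since $(\ln z)'=1/\omega$, we have $h\ge(a'-a)/\omega(a')$. Also $\phi(a')=\phi(a)e^{-2h}$. Apply Chebyshev's sum inequality to the nonincreasing sequences $\phi(a)^i$ and $e^{-2hi}$ in (9). This gives
$$\frac{P_j(a')}{P_j(a)}\ge\frac1{j+1}\sum_{i=0}^je^{h(j-2i)}=\frac1{j+1}\sum_{i=0}^j\cosh(h|j-2i|)\ge\cosh\frac{hj}2.$$
The last step uses convexity and the fact that the mean of $|j-2i|$ is at least $j/2$. ∎

From now on, write $z_*=z(\mu)$ and $\theta_j=P_j(s)/P_j(\mu)$. Note that $\omega(\mu)=W$. Lemma 2(d) gives $\theta_j\le\operatorname{sech}(j\gamma/(2W))$. Comparing sums with integrals and using $W\ge2\gamma$,
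$$\theta_j<2e^{-j\gamma/(2W)},\qquad \sum_{j\ge1}\theta_j^2\le\frac{2W}\gamma,\qquad \sum_{j\ge0}\theta_j\le1+\frac{\pi W}\gamma\le\frac{4W}\gamma. \tag{10}$$

**Proof of Lemma 1.** (i) By (3) and (4), the row vector
$$y_j^{\mathsf T}Z_{T-j}-\beta y_{j-1}^{\mathsf T}Z_{T-j-1}$$
is the same for all $0\le j\le T$. It equals $w^{\mathsf T}Z_T=0$ at $j=0$, and it equals $y_T^{\mathsf T}Q_0$ at $j=T$. Hence $Q_0^{\mathsf T}y_T=0$.

Condition (2) gives $\|(I-Q_0Q_0^{\mathsf T})U_q\|^2\le1-\kappa^2$. Therefore $\|U_q^{\mathsf T}y_T\|^2\le(1-\kappa^2)n_T^2$, which is (i).

(ii) We have $\|e_j\|=\|E_{T-j}^{\mathsf T}y_j\|\le\delta n_j$. For the second bound, split $y_j$ into its components in the range of $U_q$ and orthogonal to it, and use (2).

(iii) Project (5) onto the orthogonal complement of the range of $U_q$. By Lemma 2(a), part (ii) and $\delta\le\gamma$,
$$b_j\le P_j(\bar\sigma)+\sum_{i<j}P_{j-1-i}(\bar\sigma)(\nu n_i+\gamma b_i). \tag{11}$$
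Let $B_j$ be the right side of (iii). Then $B_{-1}=0$, $B_0=1$, and
$$B_{j+1}=sB_j-\beta B_{j-1}+\nu n_j=\bar\sigma B_j-\beta B_{j-1}+(\nu n_j+\gamma B_j).$$
So the sequence $B_j$ satisfies (11) with equality. The coefficients in (11) are nonnegative, and induction gives $b_j\le B_j$. ∎

## Appendix B: Proof of Theorem 1

Put $D=4T\nu^2/W$. Suppose, for a contradiction, that a unit vector $w$ with $Q_T^{\mathsf T}w=0$ satisfies
$$\|Mw\|\ge\mu+5\delta+D.$$
For its adjoint sequence, define the following quantities wherever the denominators are nonzero:
$$\hat y_j=\frac{y_j}{n_j},\qquad g_j=\frac{n_{j+1}}{n_j},\qquad \rho_j=\frac{\|e_j\|}{n_j}\le\delta,\qquad \Lambda_j=\hat y_j^{\mathsf T}M\hat y_{j-1}.$$
We show by induction on $k=1,\dots,T$ that $n_0,\dots,n_k>0$ and
$$g_j\ge\frac{P_{j+1}(\mu)}{P_j(\mu)}\quad(0\le j<k),\qquad \Lambda_k\ge\Lambda_1-\frac1{2W}\sum_{j=1}^{k-1}\rho_j^2. \tag{12}$$

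*Base case.* We have $g_0=\|Mw+e_0\|\ge\|Mw\|-\delta\ge\mu$, which proves (12) for $k=1$. Moreover,
$$\Lambda_1=\hat y_1^{\mathsf T}(y_1-e_0)\ge g_0-\delta\ge\mu+3\delta+D. \tag{13}$$

*Consequences of (12).* By Lemma 2(b), $n_j\ge P_j(\mu)$ and $n_i\le z_*^{\,i-j}n_j$ for $i\le j\le k$. Lemma 1(iii) and Lemma 2(d) then give
$$\frac{b_j}{n_j}\le\theta_j+\nu\sum_{l\ge0}P_l(s)z_*^{-l-1}=\theta_j+\frac\nu\gamma\qquad(j\le k). \tag{14}$$
By Lemma 1(ii) and $\delta\le\gamma$, it follows that $\rho_j\le2\nu+\delta\theta_j$ for $j<k$. Using (10),
$$\frac1{2W}\sum_{j=1}^{k-1}\rho_j^2\le\frac1{2W}\Big(8T\nu^2+\frac{4\delta^2W}\gamma\Big)\le D+2\delta.$$
Together with (12) and (13), this yields $\Lambda_k\ge\mu+\delta$.

*Inductive step.* Let $k<T$. Dividing (4) by $n_k$ gives
$$M\hat y_k=\frac{y_{k+1}}{n_k}+\frac{\beta}{g_{k-1}}\hat y_{k-1}-\frac{e_k}{n_k}. \tag{15}$$
Since $M$ is symmetric, $\|M\hat y_k\|\ge\hat y_{k-1}^{\mathsf T}M\hat y_k=\Lambda_k\ge\mu+\delta$. The triangle inequality in (15) gives
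$$g_k\ge\mu-\frac\beta{g_{k-1}}\ge\mu-\beta\frac{P_{k-1}(\mu)}{P_k(\mu)}=\frac{P_{k+1}(\mu)}{P_k(\mu)}.$$
In particular $n_{k+1}>0$, and $g_k-\beta/g_{k-1}\ge z_*-\beta/z_*=W$.

Let $v=\hat y_{k+1}-\hat y_{k-1}$. Both terms are unit vectors, so
$$v^{\mathsf T}\hat y_{k+1}=-v^{\mathsf T}\hat y_{k-1}=\tfrac12\|v\|^2.$$
By symmetry of $M$ and (15),
$$\begin{aligned}
\Lambda_{k+1}-\Lambda_k=v^{\mathsf T}M\hat y_k
&=\frac12\Big(g_k-\frac\beta{g_{k-1}}\Big)\|v\|^2-\frac{v^{\mathsf T}e_k}{n_k}\\
&\ge\frac W2\|v\|^2-\rho_k\|v\|\ \ge\ -\frac{\rho_k^2}{2W}.
\end{aligned}$$
This proves (12) for $k+1$.

*Conclusion.* Lemma 1(i), inequality (14) at $j=T$, and (10) give
$$\kappa\le\frac{b_T}{n_T}\le\theta_T+\frac\nu\gamma<2e^{-T\gamma/(2W)}+\frac\kappa2\le\kappa,$$
a contradiction. Hence every such $w$ has $\|Mw\|<\mu+5\delta+D$, which proves (8). ∎

## Appendix C: Proof of Theorem 2

Let $m=\min\{\epsilon,\kappa\}$. Since $\Delta=3\gamma$ and $\|U_q^{\mathsf T}E_t\|\le\|E_t\|$, condition (2) holds with
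$$\delta=0.03\,\epsilon\gamma,\qquad \nu=0.03\,m\gamma.$$
Also $\sigma_r=\mu+\gamma$. Because $W\ge2\gamma$,
$$\frac{3W}\gamma\ln\frac{16}m\le T\le\frac{3.2\,W}\gamma\ln\frac{16}m. \tag{16}$$
Fix a unit vector $w$ with $Q_T^{\mathsf T}w=0$, and put
$$K:=\max_{0\le j\le T}\frac{n_j}{P_j(\mu)}.$$
We first show that $K\le3$, and then bound $\|U_r^{\mathsf T}w\|$.

*Step 1: Comparison with an exact trajectory.* Consider the components of $y_j$ and $e_i$ along an eigenvector with eigenvalue $x$, denoted $y_j^x$ and $e_i^x$.

If $|x|\le\mu$, we use (5). By Lemma 2(a) and (c), the coefficient of $y_0^x$ in $y_j^x$ has absolute value at most $P_j(\mu)$. The coefficient of $e_i^x$ has absolute value at most
$$\frac{P_j(\mu)}{W\,P_i(\mu)}. \tag{17}$$

If $|x|>\mu$, we use (5) at time $T$ to eliminate $y_0^x$. With all polynomials evaluated at $x$, this gives
$$y_j^x=\frac{P_j}{P_T}\,y_T^x-\sum_{i=0}^{T-1}\Gamma_{j,i}\,e_i^x,\qquad
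\Gamma_{j,i}=\begin{cases}P_jP_{T-1-i}/P_T,& i\ge j,\\[2pt] \beta^{j-i}P_iP_{T-1-j}/P_T,& i<j.\end{cases} \tag{18}$$
The second case uses the identity $P_jP_{T-1-i}-P_{j-1-i}P_T=\beta^{j-i}P_iP_{T-1-j}$, which follows by substituting (9).

By parity, it suffices to bound these coefficients for $x>\mu$. Lemma 2(b) gives $P_j(x)/P_T(x)\le P_j(\mu)/P_T(\mu)$. For $i\ge j$, Lemma 2(b) and (c) give
$$\Gamma_{j,i}\le\frac{P_j(x)}{z(x)^j}\,z(x)^{j-i-1}\le P_j(\mu)z_*^{-i-1}\le\frac{P_j(\mu)}{W\,P_i(\mu)}.$$
For $i<j$, the same facts and $\beta/z(x)\le z_*$ give
$$\Gamma_{j,i}\le\beta^{j-i}P_i(x)z(x)^{-j-1}\le\frac{(\beta/z(x))^{j-i}}{\omega(x)}\le\frac{z_*^{\,j-i}}W\le\frac{P_j(\mu)}{W\,P_i(\mu)}.$$

Thus (17) holds at every eigenvalue. All the coefficient matrices are diagonal in the eigenbasis of $M$, so the same bounds hold for their operator norms. Consequently,
$$K\le1+\frac{n_T}{P_T(\mu)}+\frac1W\sum_{i=0}^{T-1}\frac{\|e_i\|}{P_i(\mu)}. \tag{19}$$

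*Step 2: The bound on $K$.* For $i\le j$, we have $n_i\le KP_i(\mu)\le Kz_*^{\,i-j}P_j(\mu)$. Lemma 1(iii), Lemma 2(d) and Lemma 1(ii) therefore give
$$\frac{b_j}{P_j(\mu)}\le\theta_j+\frac{K\nu}\gamma,\qquad \frac{\|e_j\|}{P_j(\mu)}\le2K\nu+\delta\theta_j.$$
Substitute these into (19), and use $n_T\le b_T/\kappa$ and (10). We obtain
$$K\le1+\frac{\theta_T}\kappa+\frac{4\delta}\gamma+K\Big(\frac\nu{\kappa\gamma}+\frac{2T\nu}W\Big).$$

By (10) and (16), $\theta_T\le2(m/16)^{3/2}\le\kappa/32$. Next, $4\delta/\gamma\le0.12$ and $\nu/(\kappa\gamma)\le0.03$. Finally, since $m\ln(16/m)$ is increasing on $(0,1]$,
$$\frac{2T\nu}W\le0.192\,m\ln\frac{16}m\le0.192\ln16<0.54.$$
Hence $K\le1.16+0.57K$, and so $K\le3$.

*Step 3: The subspace error.* Apply (18) with $j=0$ to the eigenvalues with $|x|\ge\sigma_r$. Use $\|e_i\|\le\delta KP_i(\mu)$ and Lemma 2 to obtain
$$\|U_r^{\mathsf T}w\|\le\frac{n_T}{P_T(\sigma_r)}+\sum_{i=0}^{T-1}\frac{\|e_i\|}{z(\sigma_r)^{i+1}}\le K\Big(\frac{P_T(\mu)}{P_T(\sigma_r)}+\frac\delta\gamma\Big).$$
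Since $\bar\sigma\ge2\sqrt\beta$, we have $\sigma_r\pm2\sqrt\beta\le\frac32(\mu\pm2\sqrt\beta)$. Thus $\omega(\sigma_r)\le\frac32W$. Lemma 2(d) and (16) now give
$$\frac{P_T(\mu)}{P_T(\sigma_r)}\le2e^{-T\gamma/(3W)}\le\frac m8.$$
Therefore $\|U_r^{\mathsf T}w\|\le3(\epsilon/8+0.03\,\epsilon)<\epsilon$. Maximizing over $w$ completes the proof. ∎
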